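\documentclass[final,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Bm}{B_{\max}}

\begin{document}

\begin{frontmatter}

\title{Worst-case fuel of sub-optimal sliding mode control with arbitrarily many switching thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy-saving sub-optimal sliding mode control (SMC) of Ruderman, Pisano and Usai switches at two thresholds between consecutive extreme values of the sliding variable. We ask how much further thresholds can save. The plant is a double integrator with $u\in\{-U,0,U\}$ and a measurable perturbation bounded by $\Phi<U$. The cost is the worst-case fuel from rest until convergence. The competitors are all deterministic, finite-time convergent laws which fix, at each extreme value, any finite pattern of position thresholds that starts with thrust towards zero. Among such laws without overshoot, an explicitly tuned two-threshold law is optimal if and only if $\Phi/U\geq3-2\sqrt2$, and no law saves more than $6\%$ of its fuel at any ratio. When overshoot is allowed, two thresholds are optimal for $\Phi/U\geq1/4$ and not optimal for $\Phi/U\leq1/8$. In both cases, as $\Phi/U\to0$, the least fuel from $\sigma_0$ is asymptotic to $(1+\sqrt5)\sqrt{\Phi|\sigma_0|}$, against $(2+\sqrt2)\sqrt{\Phi|\sigma_0|}$ for two thresholds. We also give the exact convergence region of the two-threshold law, which needs one inequality in addition to the published ones.
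\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

A second-order sliding mode control (SMC) brings a sliding variable $\sigma$ and its derivative to zero in finite time in spite of bounded perturbations, see \cite{levant1993,shtessel2014}. The sub-optimal algorithm \cite{bartolini1997,bartolini2003} does so with very little information. It stores the last extreme value $\sigma_M$ and switches when $\sigma$ crosses a fixed fraction of it, so that neither the value of $\dot\sigma$ nor a timer is needed.

Its actuator, however, is never off. Ruderman, Pisano and Usai \cite{rpu2023} therefore added a second threshold and set $u=0$ between the two. They tuned the thresholds by comparing an upper estimate of the fuel with the corresponding estimate for the conventional algorithm, and recommended the method for perturbation to control ratios $\Phi/U<0.35$. Experiments and an application followed in \cite{ruderman2024,ruderman2025}, based on the same estimates. These works contain no lower bound on the fuel. Other related results use the full state. They include the fuel-optimal control of the unperturbed double integrator \cite{athans1964}, SMC with optimal reaching time \cite{dinuzzo2009}, and robust three-level stabilization \cite{serpelloni2016}. A robust time-fuel suboptimal feedback was given in \cite{jiang1994}. We know of no earlier lower bound on the fuel that is specific to control by extreme values and thresholds.

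Here we compare the law of \cite{rpu2023} with three-level laws that use any finite number of thresholds and redesign them at every extreme value. The criterion is the worst-case fuel from rest, with an ideal actuator and exact detection of the extreme values. The answer depends on $\Phi/U$. Without overshoot, two well-tuned thresholds cannot be improved exactly when $\Phi/U\geq3-2\sqrt2\approx0.172$. With overshoot, they cannot be improved when $\Phi/U\geq1/4$, which includes the ratios $0.3$ and $0.5$ simulated in \cite{rpu2023}. For weak perturbations the control should not simply stay off. As $\Phi/U\to0$, it is asymptotically optimal to fill the off phase with pulses of mean thrust $\frac14(1+\sqrt5)\Phi$, and this saves about $5.2\%$.

Several of our tools are classical. The passage from one cycle to the whole transient is the verification argument of differential games \cite{isaacs1965}. The slowest trajectories are built from running minima, as in the Skorokhod reflection. The pulse law is an equalizing strategy in the usual sense of minimax theory. It profits from the fact that kinetic energy is cheaper to add at high speed, known in astronautics as the Oberth effect.

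Section \ref{sec:2} recalls the two-threshold law and defines its competitors. Section \ref{sec:3} states the results, derives the optimal thresholds and bounds the fuel of general laws. Section \ref{sec:4} treats weak perturbations. Numerical values are given in Section \ref{sec:5}, and the questions left open in Section \ref{sec:6}.

\section{Preliminaries}
\label{sec:2}

As in \cite{rpu2023}, the sliding variable obeys
\begin{equation}\label{eq:plant}
\ddot\sigma=f(t)+u,\qquad u\in\{-U,0,U\},\qquad |f(t)|\leq\Phi,
\end{equation}
where $0<\Phi<U$ and $f$ is measurable. We write
\[
\phi=\frac{\Phi}{U},\qquad \ep=1-\phi,\qquad \theta=\frac{\phi}{\ep},\qquad \bar b=\frac{\ep}{1+\phi},\qquad x_+=\max\{x,0\}.
\]
An \emph{extreme value} $\sigma_M$ is the value of $\sigma$ at an instant where $\dot\sigma=0$, cf.\ \cite[Section 2.2]{ruderman2025}. The motion between two consecutive such instants is a \emph{cycle}. The two-threshold law of \cite{rpu2023} is
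\begin{equation}\label{eq:law}
u=-\tfrac12U\,\mathrm{sign}(\sigma-\beta_1\sigma_M)-\tfrac12U\,\mathrm{sign}(\sigma-\beta_2\sigma_M),\qquad \beta_2\leq\beta_1<1,
\end{equation}
and $\beta_1=\beta_2$ gives the conventional sub-optimal SMC. The cost functions of \cite{rpu2023} omit the phase before the first extreme value. Accordingly, we start from $\sigma(0)=\sigma_0\neq0$, $\dot\sigma(0)=0$.

\subsection*{Problem under consideration}

A \emph{profile} is a function $k:[0,\infty)\to\{-1,0,1\}$ which has finitely many jumps and equals $1$ near $0$. A \emph{threshold law} selects a profile at each extreme value $\sigma_M\neq0$, as an arbitrary deterministic function of the whole past, and applies
\[
u=-U\,\mathrm{sign}(\sigma_M)\,k\bigl(1-\sigma/\sigma_M\bigr)
\]
until the next extreme value. Thus $k=1$ is thrust and $k=-1$ is braking. The law \eqref{eq:law} always selects the profile that equals $1$ up to $1-\beta_1$, then $0$ up to $1-\beta_2$, and then $-1$.

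A law is \emph{convergent} if, for every $f$, each cycle ends, the extreme values reach or tend to zero, and the total duration $T_c$ of the cycles is finite. It is \emph{monotonic} if, in addition, $\sigma$ never changes sign. Its normalized worst-case fuel is
\[
F=\frac{1}{\sqrt{U|\sigma_0|}}\;\sup_f\int_0^{T_c}|u|\,dt .
\]
Let $V$ and $V^{\rm m}$ be the infima of $F$ over all convergent and all monotonic threshold laws, respectively. Let $V_2$ and $V_2^{\rm m}$ be the same infima over the laws \eqref{eq:law}. By scaling, these four numbers depend only on $\phi$. Our task is to compare them.

\section{Fuel bounds for threshold laws}
\label{sec:3}

\subsection{Main results}

All statements refer to the setting of Section \ref{sec:2}, with $0<\phi<1$.

\begin{thm}[no overshoot]\label{thm:mon}
\begin{itemize}
\item[(i)] The best monotonic law \eqref{eq:law} has
\[
\beta_1=\frac{1+\phi^2}{1+\phi},\qquad \beta_2=\frac{2\phi}{1+\phi},\qquad
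V_2^{\rm m}=(2+\sqrt2)\,\frac{\sqrt{\phi(1+\phi)}}{1-\phi}.
\]
\item[(ii)] $V^{\rm m}=V_2^{\rm m}$ if and only if $\phi\geq3-2\sqrt2$.
\item[(iii)] $V^{\rm m}\geq0.94\,V_2^{\rm m}$ for all $\phi$.
\end{itemize}
\end{thm}

\begin{thm}[overshoot allowed]\label{thm:tw}
\begin{itemize}
\item[(i)] $V_2$ is attained by $\beta_1=1-\phi b^*$, $\beta_2=1-b^*$, where $b^*$ solves the scalar equation \eqref{eq:bstar} below.
\item[(ii)] $V=V_2$ for $\phi\geq1/4$, and $V<V_2$ for $\phi\leq1/8$.
\item[(iii)] $V\geq0.85\,V_2$ for all $\phi$.
\end{itemize}
\end{thm}

\begin{thm}[weak perturbations]\label{thm:gold}
For all $\phi$,
\begin{equation}\label{eq:gold}
V^{\rm m}\geq V\geq(1+\sqrt5)\sqrt{\phi\bar b}.
\end{equation}
As $\phi\to0$, both $V/\sqrt\phi$ and $V^{\rm m}/\sqrt\phi$ tend to $1+\sqrt5$, while both $V_2/\sqrt\phi$ and $V_2^{\rm m}/\sqrt\phi$ tend to $2+\sqrt2$.
\end{thm}

\subsection{Reaching cycle and convergence conditions}

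Take $U=1$. The duration and fuel of a cycle scale with $\sqrt{|\sigma_M|}$, so consider $|\sigma_M|=1$. The travelled distance $s=1-\sigma/\sigma_M$ increases during the cycle, and the energy $E=\dot s^2/2$ satisfies
\begin{equation}\label{eq:E}
E'(s)=k(s)+p(s),\qquad E(0)=0,\qquad |p|\leq\phi ,
\end{equation}
where $p$ is the perturbation in the direction of motion. A cycle that ends at $s=L$ consumes the fuel $\int_0^L|k|(2E)^{-1/2}ds$, and the next extreme value has modulus $|1-L|$. Conversely, every piecewise linear solution of \eqref{eq:E} that is positive on $(0,L)$ and zero at $L$ is a cycle for some $f$. Put
\[
G(s)=\int_0^s(k-\phi),\qquad H(s)=\int_0^s(k+\phi),\qquad e(s)=G(s)-\min_{[0,s]}G .
\]
For a profile selected by a convergent law, $H$ has a first positive zero $\Lm$, since otherwise the cycle with $p=\phi$ never ends. For a monotonic law, $\Lm\leq1$. The set
\[
S=\{s\in(0,\Lm]:e(s)=0\}
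\]
is a finite union of intervals and points.

We call $L\in(0,\Lm]$ a \emph{stop} if $G>G(L)$ on $[0,L)$. Equivalently, $S$ contains a nontrivial interval that ends at $L$. In particular, $\Lm$ is a stop. Every stop is the end of a cycle, for instance of $\bar E_L=\min\{H,\,G-G(L)\}$.

\begin{lem}\label{lem:stall}
Every profile selected by a convergent law has $k=-1$ almost everywhere on $S$.
\end{lem}

\begin{proof}
On an interval of $S$ the function $G$ does not increase, so $k\neq1$. Suppose that $k=0$ on an open interval $I\subset S$, and take $L\in I$. Along $\bar E_L$ the state comes arbitrarily close to $L$ with an arbitrarily small speed $v>0$. From there on, apply $p=-\phi\dot s/v$. The speed decays exponentially without vanishing, and the remaining travel is $v^2/\phi$. For small $v$ the state stays in $I$, and the cycle never ends.
\end{proof}

From now on, profiles have the property of Lemma \ref{lem:stall}. Let $N(s)$ be the measure of $S\cap[0,s]$, and let $B(s)=s-N(s)$. Then $\min_{[0,s]}G=-(1+\phi)N(s)$, which gives
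\begin{equation}\label{eq:H}
H=e+2\phi B-\ep N=e+2\phi\zeta,\qquad \zeta:=B-\frac{N}{2\theta}.
\end{equation}
The function $\zeta$ has slope $1$ off $S$ and decreases on $S$. It vanishes at $0$ and $\Lm$ and is positive in between. Hence
\begin{equation}\label{eq:LB}
s\leq B(s)/\bar b\quad\hbox{on }[0,\Lm],\qquad \Bm:=B(\Lm)=\bar b\,\Lm .
\end{equation}
For $L\in S$ and $s\leq L$ define $\lambda(s)=\zeta(s)-\min_{[s,L]}\zeta$ and
\begin{equation}\label{eq:EL}
E_L(s)=e(s)+2\phi\lambda(s)=\max\Bigl\{e(s),\;H(s)-\min_{S\cap[s,L]}H\Bigr\}.
\end{equation}
The two expressions agree because $\zeta$ increases off $S$. The function $E_L$ solves \eqref{eq:E}, with $p=-\phi$ where $\lambda=0$ and $p=\phi$ where $\lambda>0$. The latter case holds almost everywhere on $S$. Moreover, $E_L$ has finitely many zeros, one of which is $L$. We write its fuel in two normalizations,
\[
C(L)=\int_0^L\frac{|k|}{\sqrt{2E_L}}\,ds,\qquad c(L)=\sqrt{\ep/2}\;C(L).
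\]

A profile is \emph{simple with range $b$} if $G>0$ on $(0,b)$, $G(b)=0$, and $k=-1$ beyond $b$. Then $S=[b,b/\bar b]$ and $E_L=\max\{G,\,H-H(L)\}$.

\begin{lem}\label{lem:red}
\begin{itemize}
\item[(a)] Let $v\geq0$. If every profile selected by a convergent law satisfies
\[
\sup_{L\ {\rm stop}}\bigl[C(L)+v\sqrt{|1-L|}\bigr]\geq v,
\]
then $F\geq v$.
\item[(b)] The law that always selects the same simple profile with range $b$ is convergent if and only if $b<2\bar b$, and monotonic if and only if $b\leq\bar b$. When it is convergent,
\[
F=\max_{L\in S}\frac{C(L)}{1-\sqrt{|1-L|}} .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) For a stop $L$ and $0<\delta<1$, the function $(1-\delta)E_L+\delta\bar E_L$ is a cycle that ends at $L$. By Fatou's lemma, the lower limit of its fuel as $\delta\to0$ is at least $C(L)$. So, for any $\delta'>0$, one can construct $f$ cycle by cycle such that the $i$-th cycle consumes at least
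\[
v\Bigl(\sqrt{|\sigma_{M_i}|}-\sqrt{|\sigma_{M_{i+1}}|}\Bigr)-2^{-i}\delta' .
\]
Summing over $i$ and using $\sigma_{M_i}\to0$ proves the claim.

(b) We have $G\leq E\leq H$, the function $G^{-1/2}$ is integrable on $(0,b)$, and the deceleration beyond $b$ is at least $\ep$. Hence every cycle ends, in uniformly bounded time, at some $L\in[b,b/\bar b]$. If $b<2\bar b$, the extreme values decay geometrically and $T_c<\infty$. The choice $p=\phi$ gives $L=b/\bar b$ and shows that both conditions on $b$ are necessary.

Since $E-H$ does not increase, a cycle that ends at $L$ has $E\geq E_L$, so its fuel is at most $C(L)$. Summing over the cycles bounds $F$ by the stated maximum. The opposite inequality follows from (a) and the continuity of $C$.
\end{proof}

\begin{prop}\label{prop:conv}
The law \eqref{eq:law} is convergent if and only if
\begin{equation}\label{eq:conv}
\beta_1+\beta_2>2\phi\qquad\hbox{and}\qquad 1-\beta_1\geq\phi(1-\beta_2).
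\end{equation}
\end{prop}

\begin{proof}
If the second inequality fails, $G$ becomes negative in the off phase, contrary to Lemma \ref{lem:stall}. If it holds, the profile is simple with range $b=(2-\beta_1-\beta_2)/(1+\phi)$, and $b<2\bar b$ is the first inequality.
\end{proof}

The first inequality in \eqref{eq:conv} is due to \cite{rpu2023}. The second is not among the convergence conditions of \cite{rpu2023,ruderman2024,ruderman2025}.

We say that a stop $L$ \emph{certifies} $w$ if $c(L)+w\sqrt{|1-L|}\geq w$. By Lemma \ref{lem:red}(a), $F\geq\sqrt{2/\ep}\,w$ when each selected profile has such a stop. We will often use the following scaling rule, where $c_0,w,\gamma>0$:
\begin{equation}\label{eq:scale}
c_0+w\sqrt{|1-L_0|}\geq w\quad\Longrightarrow\quad \gamma c_0+w\sqrt{|1-\gamma^2L_0|}\geq w ,
\end{equation}
provided that $\gamma,L_0\leq1$ or $\gamma,L_0\geq1$. The first case follows from concavity in $\gamma\in[0,1]$, and the second from monotonicity.

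\subsection{Optimal two-threshold parametrization}
\label{sec:two}

Consider a convergent law \eqref{eq:law} with range $b$. Put $a=\phi b$ and write $L=b+n$, where $0\leq n\leq2a/\ep$. Then $H(L)=2a-\ep n$. Since $\int_0^bk=a$, the thrust phase contains $[0,a]$, where
\[
\frac{E_L(x)}{\ep}=P_{a,n}(x):=\max\Bigl\{x,\;\frac{(1+\phi)x-(2a-\ep n)}{\ep}\Bigr\}.
\]
On $[b,L]$ we have $E_L=\ep(L-s)$. Counting only these two intervals gives
\begin{equation}\label{eq:c2}
c(L)\geq c_2(a,n):=\sqrt n+\frac12\int_0^aP_{a,n}^{-1/2}\,dx .
\end{equation}
Equality holds for the \emph{tight} law $\beta_1=1-\phi b$, $\beta_2=1-b$. For every other law \eqref{eq:law} of the same range, the inequality is strict. In particular, each convergent conventional law is beaten by a tight one, for every $\phi<1$. The function $c_2$ is homogeneous of degree $1/2$, and
\begin{gather}
c_2(a,n)\leq\sqrt a+\sqrt n,\quad\hbox{with equality for }n\leq2a,\label{eq:c2a}\\
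c_2(a,2a/\ep)=\sqrt a\,\Bigl(\sqrt{\tfrac{2}{\ep}}+\sqrt{\tfrac{\ep}{1+\phi}}\Bigr)\geq2\Bigl(\tfrac{2}{1+\phi}\Bigr)^{1/4}\sqrt a\geq2\sqrt a .\label{eq:c2b}
\end{gather}

For $\bar b\leq b<1$ define
\begin{equation}\label{eq:W}
\varrho=\frac{(1+\phi)(1-b)}{\phi}\in(0,2],\qquad W(b)=(1+\sqrt\varrho)\sqrt{\frac{\phi}{b}},\qquad \chi=\phi+\frac{1+\phi}{\sqrt\varrho}.
\end{equation}
Substitution shows that $\sqrt a+\sqrt{(1+W^2)(1-b)}=W$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:CS}
\sqrt a+\sqrt n+W\sqrt{1-b-n}\leq W\qquad(0\leq n\leq1-b),
\end{equation}
with equality only at
\begin{equation}\label{eq:n1}
n_1=\frac{1-b}{1+W^2}=\frac{a}{\chi^2}<2a .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mon}(i)]
For $b=\bar b$ we have $\varrho=2$ and $2a/\ep=1-b$. By \eqref{eq:c2a}, \eqref{eq:CS} and Lemma \ref{lem:red}(b), the tight law has $F=\sqrt{2/\ep}\,W(\bar b)$, which is the stated value. Any monotonic law \eqref{eq:law} has a range $\gamma^2\bar b$ with $\gamma\leq1$. By \eqref{eq:c2} and \eqref{eq:scale}, its stop $\gamma^2(\bar b+n_1)$ certifies $W(\bar b)$.
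\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tw}(i)]
For $\bar b\leq b<\min\{1,2\bar b\}$ consider the equation
\begin{equation}\label{eq:bstar}
W(b)=\Omega(b):=\max_{1-b\leq n\leq2\theta b}\;\frac{c_2(\phi b,n)}{1-\sqrt{b+n-1}} .
\end{equation}
Both sides are continuous, $W$ strictly decreases, and $\Omega$ increases by homogeneity. By \eqref{eq:CS}, $\Omega(\bar b)<W(\bar b)$. Near the other end of the interval $\Omega>W$. Indeed, either $\Omega\to\infty$ there, or $b\to1$, in which case $W\to\sqrt\phi$ and $\Omega\geq2\sqrt{\phi b}$. So \eqref{eq:bstar} has a unique solution $b^*$, and the tight law of this range has $F=\sqrt{2/\ep}\,W(b^*)$.

Let $n_2$ be a maximizer in $\Omega(b^*)$, so that $n_2\geq1-b^*>n_1$. For a law \eqref{eq:law} of range $\gamma^2b^*$, the value $W(b^*)$ is certified by the stop $\gamma^2(b^*+n_1)$ if $\gamma\leq1$, and by $\gamma^2(b^*+n_2)$ if $\gamma\geq1$.
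\end{proof}

We need two estimates of $\varrho$ at $b=b^*$. From \eqref{eq:W},
\[
\frac{\sqrt a}{W}=\frac{b}{1+\sqrt\varrho},\qquad b+2\theta b-1=(2-\varrho)\theta,\qquad b=1-\frac{\varrho\theta}{1+2\theta}\geq1-\varrho\sqrt{\theta/8}.
\]
Taking $n=2\theta b$ in \eqref{eq:bstar} and using \eqref{eq:c2b} gives
\[
2\Bigl(\frac{2}{1+\phi}\Bigr)^{1/4}\frac{b}{1+\sqrt\varrho}+\sqrt{(2-\varrho)\theta}\leq1 .
\]
If $\phi\leq1/8$ and $\sqrt\varrho\leq9/7$, the coefficient of $b$ exceeds $1$, so the left side exceeds $1+\sqrt\theta\,(\sqrt{2-\varrho}-\varrho/\sqrt8)>1$. If $\phi\geq1/4$ and $\varrho\leq3/2$, the coefficient exceeds $0.89$ and $\theta\geq1/3$, so the left side exceeds $0.89+0.23\sqrt\theta>1$. Both cases are impossible. Hence, at $b=b^*$,
\begin{equation}\label{eq:rho}
\sqrt\varrho>9/7\quad\hbox{for }\phi\leq1/8,\qquad\quad \varrho>3/2\quad\hbox{for }\phi\geq1/4 .
\end{equation}

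\begin{lem}\label{lem:improve}
Let $b=\bar b$ or $b=b^*$, and suppose that $\chi<1$. Then some simple profile with range $b$ and four thresholds has a smaller $F$ than the tight law.
\end{lem}

\begin{proof}
For small $\delta>0$, end the thrust at $a-\delta$ and insert a second thrust pulse of length $\delta$ that starts at $b-2\delta/\phi$. The profile stays simple with range $b$. On the new pulse $G\geq\delta$, so $C(L)$ grows by at most $\sqrt{\delta/2}$ for every $L$.

By \eqref{eq:n1} we can fix $a'$ with $a<a'<n_1$. For $n\leq a'$, the quotient in Lemma \ref{lem:red}(b) was below its maximum by a positive margin, and it remains so for small $\delta$. As $\delta\to0$, the energy $E_L$ tends to $\ep n$ on the new pulse and to $\ep\max\{a,n-a\}$ on the removed piece. Hence, uniformly in $n\in[a',2a/\ep]$, the change of $C(L)$ is
\[
\frac{\delta}{\sqrt{2\ep}}\Bigl(n^{-1/2}-\max\{a,n-a\}^{-1/2}\Bigr)+o(\delta).
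\]
The bracket is negative on this compact interval, so the maximum decreases.
\end{proof}

At $b=\bar b$ we have $\chi=\phi+(1+\phi)/\sqrt2$, which is less than $1$ exactly when $\phi<3-2\sqrt2$. At $b=b^*$, \eqref{eq:rho} gives $\chi<1$ for $\phi\leq1/8$. This proves the non-optimality assertions of Theorems \ref{thm:mon}(ii) and \ref{thm:tw}(ii).

\subsection{Lower bound for arbitrary profiles}

A general profile may brake and thrust again many times. We compare profiles at equal values of the work done by the control. Call the components of $(0,\Lm)\setminus S$ \emph{flights}. The function $Y=e+\phi B$ has slope $k$ on flights and slope $0$ on $S$, so $Y\leq B$. On a flight $(s_1,s_2)$ it passes from $\phi B(s_1)$ to $\phi B(s_2)$. For $x$ between these two values, let $s(x)$ be the first point of this flight with $Y=x$. From $e=x-\phi B$ and \eqref{eq:H} we get
\begin{equation}\label{eq:sx}
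e\leq\ep x\quad\hbox{and}\quad H\leq2x-e\quad\hbox{at }s(x),\qquad\quad \phi B\geq x\quad\hbox{on }S\cap[s(x),\Lm].
\end{equation}
Apart from finitely many $x$, the map $s(\cdot)$ is injective and locally a translation, and $k(s(x))=1$. On $S$ we have $E_L=2\phi\lambda\leq\ep(N(L)-N)$. Counting the fuel on $S$ and at the points $s(x)$ yields
\begin{equation}\label{eq:basic}
c(L)\geq\sqrt{N(L)}+\frac12\int_0^{\phi B(L)}\Bigl(\frac{E_L(s(x))}{\ep}\Bigr)^{-1/2}dx .
\end{equation}

For $0\leq n\leq2a/\ep$ put
\[
\Psi(a,n)=\frac{\ep}{2}\sqrt n+\frac12\sqrt{(1+\phi)(2a-\ep n)},\qquad
\Gamma(a,n)=\sqrt n+\max_{n\leq n'\leq2a/\ep}\Psi(a,n').
\]
The function $\Psi(a,\cdot)$ is concave and has its maximum $\sqrt a$ at $n=a$. Thus $\Gamma=\sqrt n+\sqrt a$ for $n\leq a$, and $\Gamma=\sqrt n+\Psi(a,n)$ for $n\geq a$.

\begin{lem}\label{lem:Gamma}
Every stop satisfies $c(L)\geq\Gamma\bigl(\phi B(L),N(L)\bigr)$.
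\end{lem}

\begin{proof}
Cut $[0,L]$ at the zeros of $E_L$. Let $[L',L'']$ be one piece, and let $a$ and $n$ be the increments of $\phi B$ and $N$ over it. Since $\lambda(L')=0$, we have $\ep n\leq2a$. For $s\in(L',L'')$, any minimizer of $H$ on $S\cap[s,L]$ is a zero of $E_L$, and $\lambda(L'')=0$. So the minimum equals $H(L'')$, and $E_L=\max\{e,\,H-H(L'')\}$ on the piece.

Since $e(L')=0$, the derivation of \eqref{eq:sx} and \eqref{eq:basic} applies to the piece, with $B$, $N$, $H$ and $x$ measured from $L'$. It gives $E_L(s(x))\leq\max\{\ep x,\,2x-2a+\ep n\}$. Hence the piece contributes to $c(L)$ at least
\[
\sqrt n+\frac12\int_0^a\max\Bigl\{x,\;n-\frac{2(a-x)}{\ep}\Bigr\}^{-1/2}dx=\Gamma(a,n).
\]
Here the maximum equals $x$ throughout if $n\leq a$. Otherwise its two terms cross at $x=(2a-\ep n)/(1+\phi)$.

It remains to see that $\Gamma$ is subadditive. Any $n'$ between $\sum n_i$ and $\sum2a_i/\ep$ is a sum of numbers $n_i'\in[n_i,2a_i/\ep]$, and both $\Psi$ and the square root are subadditive.
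\end{proof}

For $0<\tau\leq2/\ep$, the function $N-\tau\phi B$ is negative for small $s>0$ and nonnegative at $\Lm$. Denote its first positive zero by $L_\tau$. The function increases just before $L_\tau$, so $L_\tau$ is a stop. Clearly, $L_\tau$ increases with $\tau$.

\begin{proof}[Proof of Theorem \ref{thm:mon}(ii) and (iii)]
Let $a=\phi\bar b$ and $d=1-\bar b=2a/\ep$, and fix $n\in(0,d]$. A profile of a monotonic law has $\Bm\leq\bar b$ by \eqref{eq:LB}. So at the stop $L_{n/a}$ we have $(B,N)=\gamma^2(\bar b,n)$ with $\gamma\leq1$. Lemma \ref{lem:Gamma} and \eqref{eq:scale} show that
\begin{equation}\label{eq:crit}
\Gamma(a,n)+w\sqrt{d-n}\geq w\quad\Longrightarrow\quad V^{\rm m}\geq\sqrt{2/\ep}\,w .
\end{equation}
If $\phi\geq3-2\sqrt2$, then $\chi\geq1$ and $n_1\leq a$. The equality case of \eqref{eq:CS} then allows $n=n_1$ and $w=W(\bar b)$ in \eqref{eq:crit}. This completes (ii).

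For (iii), note that $\Gamma(a,n)\geq\frac{3-\phi}{2}\sqrt n+\frac12\sqrt{1-\phi^2}\sqrt{d-n}$. After maximizing over $n$, we can take for $w$ the positive root of
\[
w^2=d\Bigl[\Bigl(\frac{3-\phi}{2}\Bigr)^2+\Bigl(w+\frac{\sqrt{1-\phi^2}}{2}\Bigr)^2\Bigr],
\]
which is $w=\sqrt\theta\,\bigl(\sqrt{\phi(1+\phi)}+\sqrt{4+\ep^2}\bigr)$. Therefore
\begin{equation}\label{eq:ratio}
\frac{V^{\rm m}}{V_2^{\rm m}}\geq\frac{1}{1+\sqrt2}\Bigl(\sqrt\phi+\sqrt{\frac{4+\ep^2}{1+\phi}}\Bigr).
\end{equation}
For $\phi\leq0.2$ the bracket is at least $\sqrt\phi+\sqrt{5-7\phi}$. This concave function exceeds $2.27>0.94(1+\sqrt2)$ at $\phi=0.002$ and at $\phi=0.2$, and hence in between. Larger $\phi$ are covered by (ii). For $\phi\leq0.002$ we use \eqref{eq:gold}, which is proved independently in Section \ref{sec:4}. It gives
\[
\frac{V^{\rm m}}{V_2^{\rm m}}\geq\frac{1+\sqrt5}{2+\sqrt2}\cdot\frac{\ep^{3/2}}{1+\phi}>0.94 .\qedhere
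\]
\end{proof}

\subsection{Optimality when overshoot is allowed}

A law that may overshoot can use longer flights. We therefore test it with two stops, one of which lies beyond the origin. The point is that fuel saved at one stop is partly lost at the other. In this subsection $b=b^*$, and $a$, $W$, $\varrho$, $\chi$, $n_1$, $n_2$ are the corresponding quantities of Section \ref{sec:two}. With $\xi_i=\sqrt{|1-b-n_i|}$ we have
\begin{equation}\label{eq:xi}
c_2(a,n_i)=W(1-\xi_i),\qquad i=1,2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tw}(ii)]
Let $\phi\geq1/4$. We show that every profile has a stop that certifies $W$.

\emph{Step 1: constants.} By \eqref{eq:W} and \eqref{eq:rho}, $3/2<\varrho\leq2$. Hence $b\leq0.7$ and
\begin{equation}\label{eq:num}
\chi>1.133,\qquad \frac{\sqrt a}{W}<0.315,\qquad \xi_1=W\sqrt{n_1}=\frac{\phi(1+\sqrt\varrho)}{\chi}>0.43 .
\end{equation}
For the last bound, note that the expression increases in both $\phi$ and $\varrho$. If $\chi<1.15$, then $\sqrt\varrho>1.25/0.9$, and so $\xi_1>0.5$. Put $\nu=0.45$ in that case and $\nu=0.5$ otherwise. In both cases,
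\begin{equation}\label{eq:nu}
\chi-1\geq\nu\,(1-2^{-1/2}),\qquad \nu\,(\xi_1+0.928)>1.102-\xi_1 .
\end{equation}
The denominator in \eqref{eq:bstar} is least at $n=2a/\ep$, so $c_2(a,n_2)\geq c_2(a,2a/\ep)\geq2\sqrt a\geq c_2(a,n_1)$. By \eqref{eq:xi}, $\xi_2\leq\xi_1$.

\emph{Step 2: the two stops.} Let $\tau=n_1/a=\chi^{-2}<1$, let $L^{(1)}=L_\tau$, and write $B(L^{(1)})=\gamma^2b$. If $\gamma\leq1$, this stop certifies $W$ by Lemma \ref{lem:Gamma} and \eqref{eq:scale}. So assume $\gamma>1$.

We have $H(L^{(1)})=\gamma^2(2a-\ep n_1)$. Let $L^{(2)}$ be the first later point where $H=\gamma^2(2a-\ep n_2)$. It is a stop, because $L^{(1)}$ is one and $H>H(L^{(2)})$ on $[L^{(1)},L^{(2)})$. Since $B$ does not decrease, \eqref{eq:H} gives $N(L^{(2)})\geq\gamma^2n_2$. Thus
\begin{equation}\label{eq:L12}
L^{(1)}=\gamma^2(1-\xi_1^2),\qquad L^{(2)}\geq\gamma^2(1+\xi_2^2).
\end{equation}

\emph{Step 3: fuel at the two stops.} For $0<x<\gamma^2a$ write $e(s(x))=\ep x(1-\delta)$, where $\delta=\delta(x)\in[0,1]$ by \eqref{eq:sx}. Up to $L^{(1)}$ we have $N\leq\tau\phi B$, so $H\geq(2-\ep\tau)x$ on $S\cap[s(x),L^{(1)}]$. With $P=P_{\gamma^2a,\gamma^2n_2}$, it follows from \eqref{eq:EL} and \eqref{eq:sx} that
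\begin{align*}
E_{L^{(1)}}(s(x))&\leq\ep x\max\{1-\delta,\;\tau-1+\delta\}\leq\ep x,\\
E_{L^{(2)}}(s(x))&\leq\max\bigl\{\ep x,\;(1+\phi)x+\ep\delta x-H(L^{(2)})\bigr\}\leq\ep(1+\delta)P(x).
\end{align*}
Furthermore,
\[
\max\{1-\delta,\;\tau-1+\delta\}^{-1/2}-1\geq\nu\bigl(1-(1+\delta)^{-1/2}\bigr).
\]
Indeed, if the maximum is $1-\delta$, the left side is at least $\delta/2$. Otherwise it is at least $\chi-1$, and \eqref{eq:nu} applies. Define
\[
\Lambda=\frac{1}{2\gamma W}\int_0^{\gamma^2a}\bigl(1-(1+\delta)^{-1/2}\bigr)\frac{dx}{\sqrt x}\leq(1-2^{-1/2})\frac{\sqrt a}{W}<0.093 .
\]
Using \eqref{eq:basic}, \eqref{eq:xi} and $P(x)\geq x$, we obtain
\begin{equation}\label{eq:trade}
c(L^{(1)})\geq\gamma W(1-\xi_1+\nu\Lambda),\qquad c(L^{(2)})\geq\gamma W(1-\xi_2-\Lambda).
\end{equation}

\emph{Step 4: conclusion.} Suppose that neither stop certifies $W$. Put $\omega=1-\gamma^{-2}>0$, so that $1/\gamma\leq1-\omega/2$. Then \eqref{eq:L12}, \eqref{eq:trade} and $\xi_2\leq\xi_1$ give
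\[
\nu\Lambda<\xi_1-\sqrt{|\xi_1^2-\omega|}-\frac\omega2,\qquad
\Lambda>\sqrt{\xi_1^2+\omega}-\xi_1+\frac\omega2 .
\]
If $\omega\geq\xi_1^2/3$, the second inequality and \eqref{eq:num} give $\Lambda>0.097$, which is false. So $\omega<\xi_1^2/3$. Since $2/(1+\sqrt{2/3})<1.102$ and $2/(1+\sqrt{4/3})>0.928$, the two inequalities now imply
\[
\nu\Lambda<\frac{\omega}{2\xi_1}(1.102-\xi_1),\qquad \Lambda>\frac{\omega}{2\xi_1}(0.928+\xi_1).
\]
This contradicts \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tw}(iii)]
By (ii) we may assume $\phi<1/4$. Then $\Gamma(a,n)\geq0.85(\sqrt a+\sqrt n)$. Indeed, this is clear for $n\leq a$, and the difference is concave on $[a,2a/\ep]$. At the right end, with $y=\sqrt{2/\ep}\leq\sqrt{8/3}$, the claim is the true inequality $0.15y+1/y\geq0.85$. Hence $\Gamma\geq0.85\,c_2$.

If $B(L_{n_1/a})\leq b$, the stop $L_{n_1/a}$ certifies $0.85\,W$ by Lemma \ref{lem:Gamma}, \eqref{eq:xi} and \eqref{eq:scale}. Otherwise $B(L_{n_2/a})>b$, and $L_{n_2/a}$ does so.
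\end{proof}

\section{Weak perturbations and the golden ratio}
\label{sec:4}

This section proves Theorem \ref{thm:gold}. Put $m=1+\sqrt5$, so that $m^2=2m+4$.

\subsection{Lower bound}

The perturbation used here first opposes the motion and then assists it. It reverses where the opposed motion is most delayed relative to a reference motion. The extra work in Steps 2 and 4 is needed for profiles with several flights.

\emph{Step 1: an integral bound for the fuel.} Fix a stop $L$. Along $E_L$, let $T_S$ be the time spent on $S$, and let $T_\pm$ be the times spent off $S$ with $p=\pm\phi$. The motion starts and ends at rest, so $\int k\,dt=\phi(T_--T_+-T_S)$. Hence
\[
C(L)\geq\int k\,dt+2T_S\geq\phi(T_--T_+)+2\ep T_S .
\]
The function $2\sqrt{\phi\lambda}$ vanishes at $0$ and $L$. On $S$ it equals the speed and decreases by $\ep T_S$ in total. Off $S$ it has the slope $\sqrt{\phi/\lambda}$ wherever $\lambda>0$. Use $y=B(s)$ as the coordinate on the flights, and put $z=\sqrt{\phi/(2e)}$, which is integrable. We obtain
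\begin{equation}\label{eq:g}
\frac{C(L)}{\sqrt\phi}\geq\int_{\{\lambda=0\}}z\,dy+\int_{\{\lambda>0\}}g(z,\lambda)\,dy,\qquad
g(z,\lambda):=\frac{2}{\sqrt\lambda}-\frac{1}{\sqrt{z^{-2}+4\lambda}},
\end{equation}
where $0<y<B(L)$. The function $g$ decreases in $\lambda$ and satisfies $g\geq\frac32\lambda^{-1/2}$. It is convex in $z$, since $\partial_zg=-(1+4\lambda z^2)^{-3/2}$.

Let $h=\min\{\bar b,\Bm\}$. The reference motion is $z_*(y)=m/(2\sqrt{h-y})$. For every $r<h$, integration gives
\begin{equation}\label{eq:equal}
\int_r^hg\bigl(z_*(y),y-r\bigr)dy=\Bigl(4-\frac{m}{m+1}\Bigr)\sqrt{h-r}=m\sqrt{h-r}=\int_r^hz_*\,dy .
\end{equation}
So all reversal points cost the same against $z_*$. This identity determines $m$.

\emph{Step 2: choice of the reversal point.} Regard $\zeta$ as a right-continuous function of $y\in[0,\Bm]$. It has slope $1$ and finitely many downward jumps. For $r<\Bm$ let
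\[
\ell(r)=\min\{y>r:\zeta(y)\leq\zeta(r)\}.
\]
In the original coordinate, $\zeta$ returns to the value $\zeta(r)$ at a stop $L(r)$ with $B(L(r))=\ell(r)$. For this stop, $\lambda(y)=\zeta(y)-\zeta(r)\in(0,y-r]$ on $(r,\ell(r))$.

Call $r$ \emph{long} if $\ell(r)-r\geq\frac12(h-\ell(r))$. Let $q$ be the least of $h$ and the finitely many values $\ell(r)$ with $r$ long. On $[0,q)$ put $\mu(y)=\inf_{[y,q)}\zeta$. The set $\{\zeta>\mu\}$ consists of finitely many intervals $(r_j,q_j)$ with $q_j=\ell(r_j)<q$. No $r_j$ is long, so
\begin{equation}\label{eq:short}
q_j-r_j<\tfrac12(h-q_j).
\end{equation}
On $[0,q)$ define
\[
\tilde z(y)=\frac32z_*(y)+\frac{1}{2\sqrt{y-r_j}}\quad\hbox{on }(r_j,q_j),\qquad \tilde z=z\quad\hbox{elsewhere},
\]
and let $D(y)=\int_0^y(\tilde z-z_*)$. This delay is continuous on $[0,q]$ and strictly increases on each $[r_j,q_j]$. Given $\delta>0$, we can thus choose $r<q$ outside all intervals $[r_j,q_j)$ such that
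\begin{equation}\label{eq:argmax}
D(r)\geq\max_{[0,q]}D-\delta\geq-\delta .
\end{equation}
Then $\ell:=\ell(r)\geq q$. For the stop $L=L(r)$ we have $\lambda=\zeta-\mu$ on $[0,r]$. We now estimate \eqref{eq:g} for this stop.

\emph{Step 3: the interval $(0,q)$.} On an interval $(r_j,q_j)$ before $r$ we have $\lambda\leq y-r_j$, so it contributes at least $3\sqrt{q_j-r_j}$. By \eqref{eq:short},
\[
\int_{r_j}^{q_j}\tilde z\,dy\leq\Bigl(1+\frac{3m}{4\sqrt2}\Bigr)\sqrt{q_j-r_j}<3\sqrt{q_j-r_j}.
\]
Therefore $(0,r)$ contributes at least $\int_0^r\tilde z\geq\int_0^rz_*-\delta$.

On $(r,q)$ put $\alpha=2z_*\sqrt{y-r}$ and $R=(1+\alpha^2)^{-3/2}$. We claim that
\begin{equation}\label{eq:tangent}
g(z,\lambda)\geq g(z,y-r)\geq g(z_*,y-r)-R\,(\tilde z-z_*).
\end{equation}
Where $\tilde z=z$, this is convexity. On an interval $(r_j,q_j)$ we have
\[
g(z_*,y-r)-g(z,y-r)\leq z_*\Bigl(\frac1\alpha-\frac{1}{\sqrt{1+\alpha^2}}\Bigr),\qquad
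\tilde z-z_*\geq z_*\Bigl(\frac12+\frac1\alpha\Bigr).
\]
There \eqref{eq:tangent} follows from $(1+\alpha^2)^{3/2}\leq\alpha^3+\frac32\alpha+1$, which is checked by squaring.

The weight $R\geq0$ decreases from $R(r)=1$, and $D-D(r)\leq\delta$ by \eqref{eq:argmax}. Integration by parts gives $\int_r^qR\,dD\leq\delta$. So $(r,q)$ contributes at least $\int_r^qg(z_*,y-r)\,dy-\delta$.

\emph{Step 4: the interval $(q,h)$.} Suppose first that $q<\min\{\ell,h\}$. Then $q=\ell(r_0)$ for a long $r_0$. Since $\zeta(r)<\zeta(q)\leq\zeta$ on $[r_0,q)$, we have $r<r_0$. The jumps of $\zeta$ in $(r_0,q]$ add up to at least $q-r_0\geq\frac12(h-q)$. So $\lambda\leq y-r-\frac12(h-y)$ for $q<y<\min\{\ell,h\}$. Using the convexity of $x^{-1/2}$ twice, we get on this interval
\[
g(z,\lambda)\geq\frac{3}{2\sqrt{y-r}}+\frac{3(h-y)}{8(y-r)^{3/2}}
\geq\frac{3}{2\sqrt{y-r}}+\frac{h-y}{4m^2(y-r)^{3/2}}\geq g(z_*,y-r).
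\]
Next, if $\ell<h$, then \eqref{eq:equal} gives
\[
m\sqrt{h-\ell}=\int_\ell^hg(z_*,y-\ell)\,dy\geq\int_\ell^hg(z_*,y-r)\,dy .
\]

\emph{Step 5: conclusion.} The integrand in \eqref{eq:g} is positive, so any part beyond $h$ can be dropped. Adding Steps 3 and 4 and using \eqref{eq:equal} yields
\[
\frac{C(L)}{\sqrt\phi}+m\sqrt{(h-\ell)_+}\geq m\sqrt h-2\delta .
\]
Here $h$ can be replaced by $\bar b$. Indeed, if $h<\bar b$, then $\ell\leq\Bm=h$, and $\sqrt h-\sqrt{h-\ell}$ decreases in $h$. By \eqref{eq:LB}, $(\bar b-\ell)_+\leq\bar b\,|1-L|$. Since $\delta$ is arbitrary, Lemma \ref{lem:red}(a) applies with $v=m\sqrt{\phi\bar b}$. This proves \eqref{eq:gold}.

\subsection{Pulse law approaching the bound}

Let $\kappa=1-2/m^2=(1+\sqrt5)/4$ and $b=\bar b$. Fix an integer $M\geq2$ and let $\phi<1/M$. The profile has
\begin{itemize}
\item a thrust pulse of length $\phi b(1-\kappa+\kappa/M)$ that starts at $0$;
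\item thrust pulses of length $\phi b\kappa/M$ that start at $jb/M$, for $j=1,\dots,M-1$;
\item $k=0$ elsewhere on $[0,b)$, and $k=-1$ beyond $b$.
\end{itemize}
Then $G(jb/M)=\phi b(1-\kappa)(1-j/M)$ for $1\leq j\leq M$, and $G$ is concave between consecutive multiples of $b/M$. So the profile is simple with range $\bar b$, and the law is monotonic.

For $L\in S$ write $H(L)=2\phi br$ with $r\in[0,1]$. Then $E_L=G+2\phi(s-rb)_+$ on $[0,b]$, and $E_L$ increases during each pulse. Adding the first pulse, the later pulses and the braking gives
\[
C(L)\leq\frac{\sqrt{\phi b}}{\ep}\Bigl[\sqrt{\frac{4}{m^2}+\frac{2\kappa}{M}}+\frac{\kappa}{M}\sum_{j=1}^{M-1}\psi\Bigl(\frac jM\Bigr)+2\sqrt{1-r}\Bigr],
\]
where $\psi(y)=\frac12\bigl((1-y)/m^2+(y-r)_+\bigr)^{-1/2}$. The function $\psi$ is unimodal, and $\psi(j/M)\leq m\sqrt M/2$. Hence
\[
\frac1M\sum_{j=1}^{M-1}\psi\Bigl(\frac jM\Bigr)\leq\int_0^1\psi\,dy+\frac{m}{2\sqrt M}=m-\frac{m^2}{m+1}\sqrt{1-r}+\frac{m}{2\sqrt M}.
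\]
Since $\kappa m^2=2(m+1)$, the terms with $r$ cancel. Since $2/m+\kappa m=m$, the square bracket is at most $m+3/\sqrt M$. Lemma \ref{lem:red}(b) now gives
\[
V\leq V^{\rm m}\leq\frac{\sqrt{\phi\bar b}\,\bigl(m+3/\sqrt M\bigr)}{\ep\,\bigl(1-\sqrt{1-\bar b}\bigr)} .
\]
Let $\phi\to0$ and then $M\to\infty$. Together with \eqref{eq:gold}, this gives the limits of $V/\sqrt\phi$ and $V^{\rm m}/\sqrt\phi$.

Finally, \eqref{eq:bstar} and $b^*\geq\bar b$ imply $\sqrt{2/\ep}\;c_2(\phi\bar b,2\theta\bar b)\leq V_2\leq V_2^{\rm m}$. By \eqref{eq:c2b} and Theorem \ref{thm:mon}(i), both outer terms are asymptotic to $(2+\sqrt2)\sqrt\phi$. This completes the proof of Theorem \ref{thm:gold}. \qed

\section{Numerical examples}
\label{sec:5}

The numbers below are rounded evaluations of the preceding formulas, and no proof relies on them. Table \ref{tab:1} lists the best monotonic two-threshold laws. Its last column, taken from \eqref{eq:ratio} and Theorem \ref{thm:mon}(ii), bounds what any monotonic threshold law can still save.

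\begin{table}[!h]
\caption{Best monotonic two-threshold laws}
\label{tab:1}
\begin{center}
\begin{tabular}{|c||c|c|c||c|}
\hline
$\Phi/U$ & $\beta_1$ & $\beta_2$ & $V_2^{\rm m}$ & further saving at most\\
\hline\hline
0.01 & 0.990 & 0.020 & 0.347 & 3.9\%\\
0.1 & 0.918 & 0.182 & 1.258 & 0.3\%\\
0.3 & 0.838 & 0.462 & 3.046 & 0\\
0.5 & 0.833 & 0.667 & 5.914 & 0\\
\hline
\end{tabular}
\end{center}
\end{table}

For $\Phi/U=0.3$ with overshoot allowed, \eqref{eq:bstar} gives $b^*\approx0.606$. The resulting thresholds $(\beta_1,\beta_2)\approx(0.818,0.394)$ have $F\approx2.75$, which is optimal among all convergent threshold laws by Theorem \ref{thm:tw}.

Two pairs were used at this ratio in \cite{rpu2023}. For $(0.7,0.55)$, let the perturbation oppose the motion until the braking starts and assist it afterwards. The cycle consumes about $1.746$ and ends at $L=24/35$, so $F>3.97$. Retuning thus lowers the worst-case fuel by more than $30\%$. The pair $(0.83,0.32)$ violates \eqref{eq:conv}, since $0.17<0.204$, and some admissible perturbation keeps it in the off phase forever. It is for this pair that \cite[Table 1]{rpu2023} reports an exceptionally long convergence time.

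\section{Conclusions}
\label{sec:6}

Within three-level threshold laws, and for the worst-case fuel from rest, the structure proposed in \cite{rpu2023} is optimal over a wide range of $\Phi/U$. Its best thresholds always lie on the line $1-\beta_1=(\Phi/U)(1-\beta_2)$, where the slowest trajectory just crosses the off phase. Without overshoot, further thresholds help exactly when $\Phi/U<3-2\sqrt2$, and they save at most $6\%$. With or without overshoot, the ratio of the least fuel to the best two-threshold fuel tends to $(1+\sqrt5)/(2+\sqrt2)\approx0.948$ as $\Phi/U\to0$.

We have not determined the exact least fuel at a fixed ratio below the optimality ranges. Nor have we decided whether two thresholds are optimal for $1/8<\Phi/U<1/4$ when overshoot is allowed. Our bounds make no claim about laws with intermediate control levels, laws that use a timer or $\dot\sigma$ within a cycle, or the fuel spent after convergence.

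\begin{thebibliography}{99}

\bibitem{levant1993} A. Levant, Sliding order and sliding accuracy in sliding mode control, International Journal of Control 58 (1993) 1247--1263.

\bibitem{shtessel2014} Y. Shtessel, C. Edwards, L. Fridman, A. Levant, Sliding Mode Control and Observation, Springer, 2014.

\bibitem{bartolini1997} G. Bartolini, A. Ferrara, E. Usai, Output tracking control of uncertain nonlinear second-order systems, Automatica 33 (1997) 2203--2212.

\bibitem{bartolini2003} G. Bartolini, A. Pisano, E. Punta, E. Usai, A survey of applications of second-order sliding mode control to mechanical systems, International Journal of Control 76 (2003) 875--892.

\bibitem{rpu2023} M. Ruderman, A. Pisano, E. Usai, Energy-saving sub-optimal sliding mode control with bounded actuation, arXiv:2305.07891, 2023.

\bibitem{ruderman2024} M. Ruderman, Experimental benchmarking of energy-saving sub-optimal sliding mode control, arXiv:2407.10113, 2024.

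\bibitem{ruderman2025} M. Ruderman, Design and application of energy-saving sub-optimal sliding mode control, arXiv:2505.05918, 2025.

\bibitem{athans1964} M. Athans, Fuel-optimal control of a double integral plant with response time constraints, IEEE Transactions on Applications and Industry 83 (1964) 240--246.

\bibitem{dinuzzo2009} F. Dinuzzo, A. Ferrara, Higher order sliding mode controllers with optimal reaching, IEEE Transactions on Automatic Control 54 (2009) 2126--2136.

\bibitem{serpelloni2016} E. Serpelloni, M. Maggiore, C. Damaren, Bang-bang hybrid stabilization of perturbed double-integrators, Automatica 69 (2016) 315--323.

\bibitem{jiang1994} W. Jiang, P. Cui, D. Yang, Y. Wu, Time-fuel suboptimal control of perturbed double-integrator system, Control Theory and Applications 11 (1994) 264--270.

\bibitem{isaacs1965} R. Isaacs, Differential Games, Wiley, 1965.

\end{thebibliography}

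\end{document}
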